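# A direct proof of differential privacy for importance weighting

Claude

*Autonomous unpublished manuscript*

**Abstract** Ji and Elkan (2013) release information about a confidential dataset by attaching weights to a public one. This paper gives a short proof of their main theorem, that the weights are differentially private. We subtract the equations that define the regression coefficients for two neighboring datasets. Every record that the two regressions share contributes a term of favorable sign, and what remains is the distance between two points of the unit cube. The proof uses no lemmas, keeps the original constant, and covers addition, deletion, and replacement in one calculation. We also show that a convention implicit in the original proof, that neighbors receive the same noise distribution, cannot be dropped. The same subtraction gives a finite-sample form of the original variance theorem.

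**Keywords** Differential privacy · Importance weighting · Logistic regression

## 1 Introduction

Consider a disease registry in which a few patients have agreed to make their records public, while the rest have not. The volunteers are not typical, so averages over their records are misleading. Ji and Elkan (2013), developing a proposal of Elkan (2010), offer the registry a remedy. It fits a logistic regression that separates confidential records from public ones, perturbs the coefficients, and uses them to weight the public records. Before releasing the weights, the registry has to convince itself that no patient is exposed. How much mathematics does it need to check?

We show that one page is more than enough. The issue is how far one record can move the coefficients. Because the logistic function is monotone, the unchanged records can only resist a movement, so they can be discarded from the calculation. The changed record enters through a single vector in the unit cube. A deleted record needs no separate estimate, because a list keeps its mean when that mean is appended to it.

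Section 3 states the privacy theorem, and Appendix A contains its whole proof. Section 4 and Appendix B obtain the other two theorems of Ji and Elkan, on variance and bias, from the same idea.

## 2 Framework and related research

A dataset is a finite nonempty multiset of vectors in $\mathbb R^d$, and $\|\cdot\|$ is the Euclidean norm. Two datasets are *neighbors* if one results from the other by adding, deleting, or replacing a record. Following Dwork et al. (2006), a mechanism $\mathscr K$ is *$\epsilon$-differentially private* if

$$P\big(\mathscr K(D_1)\in S\big)\le e^{\epsilon}P\big(\mathscr K(D_2)\in S\big) \tag{1}$$

for all neighbors $D_1,D_2$ and all measurable $S$. The last step of our proof, a comparison of two shifted Laplace densities, is also theirs.

The closest earlier argument, and the simplest that we know, is that of Chaudhuri et al. (2011). It checks that the objective is strongly convex and imports a result of Shalev-Shwartz (2007) to deduce that its gradient is strongly monotone. It then proves a perturbation lemma for minimizers, and bounds the gradient of the difference of two objectives. Another standard route compares the values of two strongly convex objectives at their minimizers (Bousquet and Elisseeff 2002; Shalev-Shwartz and Ben-David 2014, Chap. 13). Later treatments also go through strong convexity (Lowy and Razaviyayn 2021; Chang et al. 2026).

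With $N$ records in the unit cube and regularization strength $\lambda$, the bound of Chaudhuri et al. is $2\sqrt d/(N\lambda)$, and it concerns replacement only. Ghalebikesabi et al. (2022) use this constant for importance weights. The theorem of Ji and Elkan needs $\sqrt d/(N\lambda)$, for deletion as well. They obtain it by citing the perturbation lemma and making two separate gradient estimates, with two auxiliary functions to absorb the change of normalization under deletion.

Our proof removes the verification of strong convexity, the imported result, the perturbation lemma, the difference of objectives, and the second estimate. In their place it uses that $1/(1+e^t)$ is decreasing and lies in $[0,1]$.

The underlying principle is not new. Pairing two monotone equations with the difference of their solutions goes back to Minty (1962), and this step also drives the lemma of Chaudhuri et al. Zhang (2003) controls the effect of a record by that record's own gradient. Steinwart and Christmann (2008, Chap. 5) compare sample and population minimizers through the gradient at the latter, as we do in Appendix B. Our contribution is to arrange the calculation record by record, with the mean standing in for a missing record, so that no intermediate results are needed.

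## 3 Importance weighting mechanism

Let $D$ be the private dataset and $E$ the public one, with sizes $N_D$ and $N_E$. The records of $D$ lie in $[0,1]^d$, while those of $E$ are unrestricted. Algorithm 1 is the mechanism of Ji and Elkan. We give a separate name, $n$, to the size that calibrates the noise, where they write $N_D$.

---

**Algorithm 1** Importance weighting mechanism (Ji and Elkan 2013)

**Require:** Datasets $D$ and $E$, and positive numbers $\epsilon$, $\lambda$, $n$.

1. Compute the minimizer $\beta^*$ of
$$\frac1{N_E}\sum_{x\in E}\log\big(1+e^{\beta^Tx}\big)+\frac1{N_D}\sum_{x\in D}\log\big(1+e^{-\beta^Tx}\big)+\frac\lambda2\|\beta\|^2 .$$
2. Set $\beta=\beta^*+\delta$, where $\delta$ is drawn independently with density proportional to $\exp(-\epsilon n\lambda\|\delta\|/\sqrt d)$.
3. For $x\in E$, publish $w(x)=N_E\,e^{\beta^Tx}\big/\sum_{y\in E}e^{\beta^Ty}$.

---

**Theorem 1** *Let $D_1$ and $D_2$ be neighbors by addition, deletion, or replacement, and let $N$ be the larger of their sizes. If Algorithm 1 uses the same $n\le N$ for both, then (1) holds. In particular, the algorithm is $\epsilon$-differentially private*

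*(a) under replacement, when $n=N_D$;*

*(b) under all three operations, on datasets with at least $n$ records, when $n$ is a fixed public number.*

Appendix A gives the proof. The case $n=N$ is exactly what the argument of Ji and Elkan establishes. Their Lemma 2 defines $N_D$ as the larger of the two sizes, and their Lemma 3 applies one noise distribution to both datasets.

Their theorem can also be read as saying that each run may use its own size, $n=N_D$, even under addition and deletion. We do not prove that statement, because it is false.

**Proposition 1** *Let $d=1$ and $E=\{0,1\}$. If each run uses $n=N_D$, then under addition and deletion Algorithm 1 is not $\epsilon'$-differentially private for any finite $\epsilon'$.*

*Proof* The output reveals $\beta=\log(w(1)/w(0))$. For $t\ge\beta^*$, the event $\beta>t$ has probability $\frac12\exp(-\epsilon N_D\lambda(t-\beta^*))$. For neighbors of sizes $N-1$ and $N$ and all large $t$, the ratio of these probabilities is a positive constant times $e^{\epsilon\lambda t}$, which is unbounded. □

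This is an instance of the known danger that a data-dependent noise level can leak information (Nissim et al. 2007). It is easy to avoid even when no lower bound on $N_D$ is public. Fix an integer $n$, and fill any smaller dataset up to size $n$ with zero vectors. Such padding is a standard device; see for example Kamath et al. (2023). Padded neighbors are equal or are still neighbors, so Theorem 1(b) gives $\epsilon$-differential privacy for datasets of every size.

## 4 Analysis

Now let $E$ be fixed, let $D$ consist of $N_D$ independent draws from a distribution $p_D$ on $[0,1]^d$, and take $n=N_D$. The published weights answer a real-valued query $b$ by

$$f(\beta)=\frac1{N_E}\sum_{x\in E}b(x)w(x)=\sum_{x\in E}\pi_\beta(x)b(x),\qquad \pi_\beta(x)=\frac{e^{\beta^Tx}}{\sum_{y\in E}e^{\beta^Ty}} .$$

Let $\beta_0$ be the minimizer in Step 1 when the average over $D$ is replaced by the expectation under $p_D$. Put

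$$\alpha=\sum_{x,y\in E}\pi_{\beta_0}(x)\pi_{\beta_0}(y)\big(b(x)-b(y)\big)(x-y),\qquad A=\frac d{N_D\lambda^2},\qquad B=\frac{d(d+1)}{(N_D\lambda\epsilon)^2}.$$

In this notation, Theorem 2 of Ji and Elkan says that the variance of $f(\beta)$ is asymptotically below $\|\alpha\|^2(A+B)$. Their derivation expands the objective, inverts its Hessian, and uses the law of large numbers and the central limit theorem. The following bound needs none of these steps.

**Theorem 2** *There is a constant $c$, depending only on $d$, $E$, and $b$, such that for all $p_D$, $N_D$, $\lambda$, and $\epsilon$,*

$$\Big(\mathbb E\big[(f(\beta)-f(\beta_0))^2\big]\Big)^{1/2}\le\frac{\|\alpha\|}2\sqrt{A/4+B}+c\,(A+B).$$

*The expectation is over both $D$ and $\delta$.*

Appendix B gives the proof. The left side is at least the standard deviation of $f(\beta)$. Hence

$$\operatorname{Var}[f(\beta)]<\|\alpha\|^2(A+B)\qquad\text{whenever } 2c\sqrt{A+B}<\|\alpha\| .$$

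For fixed $\lambda$ and $\epsilon$ and for $\alpha\ne0$, this covers all large $N_D$, which proves the original variance bound. For $\alpha=0$ the original bound is zero, so it can only mean that the variance vanishes to first order. Theorem 2 gives variance $O(N_D^{-2})$ in that case.

The theorem also shows that $\mathbb E f(\beta)\to f(\beta_0)$. The bias therefore tends to $f(\beta_0)-\mathbb E_{x\sim p_D}b(x)$, which is Theorem 3 of Ji and Elkan.

## 5 Discussion

Privacy and variance have a common explanation here. Up to the factor $1/\lambda$, the coefficients obey the same bounds as an average of vectors in the unit cube. Such an average moves by at most $\sqrt d/N$ when one entry changes, and has mean squared error at most $d/(4N)$ under sampling. The privacy proof also shows why the usual factor of two is absent: it uses the diameter of the cube, which equals the largest norm of a record instead of twice that norm.

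The earlier route through strong convexity applies to more general regularizers than the squared norm, but Algorithm 1 does not need that generality. Like the original analysis, ours assumes that Step 1 is solved exactly.

## Appendix A: Proof of differential privacy

*Proof of Theorem 1* Write $v(x,\beta)=x/(1+e^{\beta^Tx})$. This vector lies in $[0,1]^d$ whenever $x$ does. For any $x,\beta,\beta'$, with $t=\beta^Tx$ and $t'=\beta'^Tx$,

$$(\beta-\beta')^T\big(v(x,\beta)-v(x,\beta')\big)=(t-t')\Big(\frac1{1+e^{t}}-\frac1{1+e^{t'}}\Big)\le0 . \tag{2}$$

The gradient in Step 1 vanishes at the minimizer, which means that

$$\lambda\beta^*=\frac1{N_D}\sum_{x\in D}v(x,\beta^*)+\frac1{N_E}\sum_{x\in E}\big(v(x,\beta^*)-x\big). \tag{3}$$

Let $\beta_i$ be the minimizer for $D_i$. Each $D_i$ consists of a common multiset $C$ of $N-1$ records and at most one extra record. Let $z_i$ be the value of $v(\cdot,\beta_i)$ at the extra record or, if there is none, its mean over $C$. Then $z_i\in[0,1]^d$, and (3) reads

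$$\lambda\beta_i=\frac{z_i}N+\frac1N\sum_{x\in C}v(x,\beta_i)+\frac1{N_E}\sum_{x\in E}\big(v(x,\beta_i)-x\big),\qquad i=1,2 .$$

Subtract these two equations and take the inner product with $h=\beta_1-\beta_2$. By (2), each record of $C$ and of $E$ contributes at most zero. The cube has diameter $\sqrt d$, so

$$\lambda\|h\|^2\le\frac{h^T(z_1-z_2)}N\le\frac{\|h\|\sqrt d}N .$$

Thus $n\lambda\|h\|\le\sqrt d$. By the triangle inequality, the ratio of the two densities of the noisy coefficients at any point $\beta$ is

$$\exp\Big(\frac{\epsilon n\lambda}{\sqrt d}\big(\|\beta-\beta_2\|-\|\beta-\beta_1\|\big)\Big)\le\exp\Big(\frac{\epsilon n\lambda\|h\|}{\sqrt d}\Big)\le e^\epsilon .$$

The weights depend only on $\beta$ and $E$. Integrating over those $\beta$ whose weights lie in $S$ gives (1). □

The minimizer in Step 1 exists because the objective is continuous and at least $\frac\lambda2\|\beta\|^2$. It is unique because, by (2), the difference $h$ of two solutions of (3) satisfies $\lambda\|h\|^2\le0$. The same reasoning applies to $\beta_0$.

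## Appendix B: Variance of estimates

*Proof of Theorem 2* Write $N=N_D$ and $h=\beta^*-\beta_0$, so that $\beta-\beta_0=h+\delta$. We bound the moments of $h$ and $\delta$, and then pass to $f$.

*Sampling.* Since $v$ is bounded for $x$ in the cube, we may differentiate under the expectation. So $\beta_0$ satisfies (3) with the expectation under $p_D$ in place of the average over $D$. Subtracting that equation from (3) gives

$$\lambda h=\xi+\frac1N\sum_{x\in D}\big(v(x,\beta^*)-v(x,\beta_0)\big)+\frac1{N_E}\sum_{x\in E}\big(v(x,\beta^*)-v(x,\beta_0)\big),$$

where

$$\xi=\frac1N\sum_{x\in D}v(x,\beta_0)-\mathbb E_{x\sim p_D}v(x,\beta_0).$$

Taking the inner product with $h$ and using (2), we get $\lambda\|h\|\le\|\xi\|$.

Each coordinate $\xi_j$ is a centered average of $N$ independent variables in $[0,1]$. Therefore $\mathbb E\xi_j^2\le1/(4N)$, and expanding the fourth power gives $\mathbb E\xi_j^4\le(N+3N(N-1))/N^4\le3/N^2$. Since $\|\xi\|^4\le d\sum_j\xi_j^4$,

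$$\mathbb E\|h\|^2\le A/4,\qquad \mathbb E\|h\|^4\le3A^2 . \tag{4}$$

*Noise.* Let $\gamma=\sqrt d/(N\lambda\epsilon)$, so that $B=(d+1)\gamma^2$. As in the original analysis, we use polar coordinates. The direction of $\delta$ is uniform, and its length has density proportional to $r^{d-1}e^{-r/\gamma}$. Hence $\mathbb E\|\delta\|^k=d(d+1)\cdots(d+k-1)\gamma^k$. Using $(d+2)(d+3)\le6d(d+1)$,

$$\mathbb E\delta=0,\qquad \mathbb E\,\delta\delta^T=BI,\qquad \mathbb E\|\delta\|^4\le6d^2B^2 . \tag{5}$$

*The query.* Let $\mu_\beta=\sum_{x\in E}\pi_\beta(x)x$. From $\nabla\pi_\beta(x)=\pi_\beta(x)(x-\mu_\beta)$ we obtain

$$\nabla f(\beta)=\sum_{x\in E}\pi_\beta(x)\big(b(x)-f(\beta)\big)(x-\mu_\beta),$$

$$\nabla^2 f(\beta)=\sum_{x\in E}\pi_\beta(x)\big(b(x)-f(\beta)\big)(x-\mu_\beta)(x-\mu_\beta)^T .$$

The gradient is a covariance, and a covariance is half the expected product of differences between two independent draws. So $\nabla f(\beta_0)=\alpha/2$. The Hessian is bounded uniformly in $\beta$, because $E$ is finite and $\pi_\beta$ is a probability distribution. By Taylor's theorem there is a constant $K$, depending only on $E$ and $b$, such that for all $u$,

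$$|f(\beta_0+u)-f(\beta_0)|\le\tfrac12|\alpha^Tu|+K\|u\|^2 . \tag{6}$$

Take $u=h+\delta$. Since $h$ and $\delta$ are independent, (4) and (5) give

$$\mathbb E\big[(\alpha^Tu)^2\big]\le\|\alpha\|^2(A/4+B).$$

Since $\|u\|^2\le2\|h\|^2+2\|\delta\|^2$, they also give

$$\big(\mathbb E\|u\|^4\big)^{1/2}\le2\sqrt3\,A+2\sqrt6\,dB\le5d\,(A+B).$$

The triangle inequality for root mean squares, applied to (6), proves the theorem with $c=5dK$. □
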